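\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A Spectral Criterion for Finite Abstractions]
{A Spectral Criterion for Finite Approximately Bisimilar Abstractions of Affine and $C^1$-Compact Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which switched systems have finite approximately bisimilar abstractions, with the same actions, of every precision. We consider discrete-time systems on an invariant convex body of $\R^n$, with the state as output. We assume that the Jacobians of all compositions of modes are bounded and equicontinuous, which is automatic for affine systems. We prove that such abstractions exist if and only if the Floquet multipliers of the periodic trajectories do not accumulate at $1$. In that case the smallest abstraction of precision $\eps$ has $\eps^{-n}$ states, up to a polylogarithmic factor. Otherwise there is no finite abstraction below a positive threshold. For finitely many rational affine modes satisfying the criterion, abstractions can be computed. The main tool is a factorization forest theorem for compact monoids. Finally, we extend abstraction-based synthesis of safety and reachability controllers to a class of passive circuits that need not be incrementally stable.
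\end{abstract}

\maketitle

\section{Introduction}

Abstraction-based synthesis replaces a continuous plant by a finite transition system, solves the control problem there, and carries the solution back. When the two systems are approximately bisimilar~\cite{GP07}, Girard~\cite{Gir12} obtains static safety and reachability controllers that are correct, and that do at least as well as the best controller for a slightly tightened specification. His theorems hold for any approximately bisimilar abstraction. Their use therefore depends on knowing which systems have one with finitely many states. The standard constructions~\cite{PGT08,GPT10,ZAG15} rely on incremental stability to damp rounding errors, and \cite{Gir12} points to this assumption as the limitation of the approach. It excludes, for instance, every circuit in which some switch position leaves a charged capacitor isolated. In the other direction, \cite{PGT08} exhibits an unstable system without an abstraction and suggests that stability is close to necessary.

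This paper gives a necessary and sufficient condition. We consider switched systems on an invariant convex body of $\R^n$, with the state as output and with matching actions as in~\cite{Gir12}. We assume that the compositions of modes form a relatively compact family in the $C^1$ topology. This covers all affine systems with bounded trajectories, and all exponentially incrementally stable systems with finitely many $C^2$ modes. For these systems we prove the following alternative (Theorems~\ref{th:main} and~\ref{th:size}).
\begin{itemize}
\item If the Floquet multipliers of the periodic trajectories do not accumulate at $1$, there are finite abstractions of every precision $\eps$, and the smallest has $\eps^{-n+o(1)}$ states.
\item If they accumulate at $1$, there is no finite abstraction below some positive precision.
\end{itemize}
Multipliers equal to $1$ are allowed. Thus a system may remember part of its state forever, and which part it remembers may depend on the switching sequence. The only obstruction is arbitrarily slow motion. Moreover, the number of states has the same exponent as the grid used under incremental stability. For finitely many rational affine modes we give an algorithm that finds an abstraction whenever the criterion holds (Theorem~\ref{th:algo}).

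The difficulty is sufficiency, because rounding errors are no longer damped. We show that the spectral condition forces exact conservation laws near every idempotent limit of compositions of modes. We then show that every switching sequence splits, with bounded nesting depth, into stretches governed by such laws. The abstraction rounds the state in a way that respects them.

Several works dispense with stability by weakening the relation to a one-sided one~\cite{ZPMT12,RWR17}, or by proving completeness relative to perturbed dynamics~\cite{Liu17}. Here the relation stays two-sided and the dynamics are unchanged. Our decomposition extends Simon's factorization forest theorem~\cite{Sim90} from finite to compact monoids, following the pattern of its proofs by Green's relations~\cite{Col07,Kuf07}. We also use Colcombet's deterministic variant~\cite{Col07}. The criterion is in the spirit of the spectral descriptions of stable and convergent matrix products in~\cite{BW92,DL92}. For linear systems, our question is related to the approximation of probabilistic automata by deterministic ones~\cite{Paz71} and to their profinite theory~\cite{Fij15}; see Corollary~\ref{cor:wa}.

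\section{Preliminaries}

A \emph{transition system} consists of a set of states $Q$, a set of actions $P$, transitions $q\xrightarrow{p}q'$ and an output map $H:Q\to\R^n$. We write $|\cdot|$ for the Euclidean norm.

\begin{definition}[\cite{GP07,Gir12}]
Two transition systems with the same actions are \emph{$\eps$-bisimilar} if there is a relation $R\subseteq Q_1\times Q_2$, projecting onto both $Q_1$ and $Q_2$, with the following properties. If $(q_1,q_2)\in R$, then $|H_1(q_1)-H_2(q_2)|\le\eps$, and each transition from one of the two states is matched by a transition from the other, with the same action, such that the successors are in $R$.
\end{definition}

\begin{definition}
A \emph{switched system} $\Sigma$ consists of a convex body $X\subset\R^n$ (compact, convex, with nonempty interior), a nonempty set $P$ of modes, and maps $f_p:X\to X$, $p\in P$, that are $C^1$ up to the boundary. Its transition system has states $X$, transitions $x\xrightarrow{p}f_p(x)$, and the state as output. We denote by $N(\eps)\le\infty$ the least number of states of a transition system $\eps$-bisimilar to it.
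\end{definition}

For a sampled continuous-time system, $f_p$ is the flow of mode $p$ over one period. The set $P$ may be infinite unless stated otherwise. For a word $w=p_1\dots p_k\in P^*$ we put $f_w=f_{p_k}\circ\dots\circ f_{p_1}$; the empty word gives the identity.

An \emph{automaton} is a finite set $Q$ with maps $q\mapsto q\cdot p$, $p\in P$, and an output $H:Q\to\R^n$. It \emph{$\eps$-tracks} $\Sigma$ if for every $x\in X$ there is $q\in Q$ such that
\begin{equation}\label{eq:track}
|f_w(x)-H(q\cdot w)|\le\eps\qquad\text{for all }w\in P^*.
\end{equation}

\begin{lemma}\label{lem:track}
$N(\eps)$ is the least number of states of an automaton that $\eps$-tracks $\Sigma$.
\end{lemma}

\begin{proof}
Given such an automaton, let $R$ be the set of pairs $(x,q)$ satisfying \eqref{eq:track}, and discard the states that occur in no pair. Then $R$ has the required properties. Conversely, in an $\eps$-bisimilar system every state $q$ has a $p$-successor for each $p$. Choose one and call it $q\cdot p$. Since $\Sigma$ is deterministic, $(x,q)\in R$ implies $(f_p(x),q\cdot p)\in R$, which gives \eqref{eq:track}.
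\end{proof}

\begin{definition}
$\Sigma$ is \emph{$C^1$-compact} if the family $\{Df_w: w\in P^*\}$ is uniformly bounded and equicontinuous on $X$.
\end{definition}

Affine modes that leave $X$ invariant form a $C^1$-compact system. Conversely, if an affine system on $\R^n$ has uniformly bounded trajectories from a ball, the closed convex hull of these trajectories is an invariant convex body. Finitely many $C^2$ modes with $\|Df_w\|\le C\lambda^{|w|}$, $\lambda<1$, also form a $C^1$-compact system, since the chain rule then bounds $D^2f_w$ uniformly.

For a $C^1$-compact system, let $\M$ be the closure of $\{f_w\}$ for the metric
\[
d(g,h)=\max\bigl(\|g-h\|_\infty,\ \|Dg-Dh\|_\infty\bigr).
\]
By the Arzel\`a--Ascoli theorem, $\M$ is a compact monoid under composition. Hence composition is uniformly continuous, and $d$ is uniformly equivalent on $\M$ to the sup distance. Put $L=\sup_{g\in\M}\|Dg\|_\infty\ge1$. As $X$ is convex, every $g\in\M$ is $L$-Lipschitz and $g-h$ is $d(g,h)$-Lipschitz. Balls $B(g,\delta)$ are closed.

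We use two standard facts about a compact metric monoid $M$. First, every nonempty closed subsemigroup contains an \emph{idempotent}, that is, an element with $e^2=e$. Second, write $a\le b$ if $a\in MbM$. This is a closed preorder, and it has the following stability property~\cite{KW57}.

\begin{lemma}\label{lem:stab}
If $x\le ax$ then $x\in Max$. If $x\le xb$ then $x\in xbM$.
\end{lemma}

\begin{proof}
If $x=saxt$, then $x=(sa)^kxt^k$ for all $k\ge1$. Along a suitable sequence of exponents, $(sa)^k$ tends to an idempotent $e\in Ma$ and $t^k$ converges. Hence $x\in exM$, so $x=ex\in Max$. The second claim is symmetric.
\end{proof}

\section{Existence of Finite Abstractions}

\subsection{Problem Formulation}

We want to know when $N(\eps)$ is finite for every $\eps>0$. The answer depends only on the periodic trajectories.

\begin{definition}
A \emph{multiplier} of $\Sigma$ is a complex eigenvalue of $Df_w(x)$, where $w\in P^*$ and $f_w(x)=x$. The system has a \emph{spectral gap} if there is $\gamma>0$ such that no multiplier $\mu$ satisfies $0<|\mu-1|<\gamma$.
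\end{definition}

Every $f_w$ has a fixed point by Brouwer's theorem. So for affine modes $f_p(x)=A_px+b_p$, the multipliers are the eigenvalues of all products of the matrices $A_p$.

\begin{theorem}\label{th:main}
Let $\Sigma$ be $C^1$-compact. There is $\eps_0>0$ such that the following are equivalent.
\begin{enumerate}
\item[(a)] $N(\eps)<\infty$ for every $\eps>0$.
\item[(b)] $N(\eps)<\infty$ for some $\eps\in(0,\eps_0)$.
\item[(c)] There are $\rho<1$ and $m\ge1$ such that every multiplier satisfies $|\mu|\le\rho$ or $\mu^m=1$.
\item[(d)] $\Sigma$ has a spectral gap.
\end{enumerate}
If the modes are affine and $X$ contains a ball of radius $r$, one can take $\eps_0=r/2$.
\end{theorem}

The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are immediate.

\begin{proof}[Proof of \textup{(b)}$\Rightarrow$\textup{(c)}]
Choose $\eps_0$ so that, for each $\eps<\eps_0$, there is $\kappa<1$ with
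\[
g,h\in\M,\ \|g-h\|_\infty\le2\eps\ \Longrightarrow\ \|Dg-Dh\|_\infty\le\kappa .
\]
This is possible by uniform equivalence of the two metrics. In the affine case, evaluating $g-h$ at antipodal points of the ball gives $\kappa=2\eps/r$.

Take an automaton with $s$ states that $\eps$-tracks $\Sigma$, and put $m=s!$. The $m$-th power of any self-map of its state set is idempotent. So $q\cdot w^{jm}=q\cdot w^m$, and \eqref{eq:track} gives
\begin{equation}\label{eq:pump}
\|f_w^{jm}-f_w^m\|_\infty\le2\eps\qquad\text{for all }w\in P^*,\ j\ge1 .
\end{equation}
Differentiating at a fixed point of $f_w$, we see that every multiplier satisfies $|\mu^{jm}-\mu^m|\le\kappa$ for all $j\geq 1$. In particular $|\mu|\le1$. If $|\mu|<1$, letting $j\to\infty$ gives $|\mu|\le\kappa^{1/m}$. If $|\mu|=1$, all powers of $\mu^m$ lie within distance $\kappa<1$ of $1$, which forces $\mu^m=1$.
\end{proof}

The next two subsections prove (d)$\Rightarrow$(a).

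\subsection{Compositions Close to an Idempotent}

In this subsection $\Sigma$ is $C^1$-compact with a spectral gap $\gamma$, and $gh$ denotes $g\circ h$. An idempotent of $\M$ is a retraction of $X$. The first lemma says that a map close to a retraction cannot produce a drift along its image. The averaging argument in the proof goes back to H.~Cartan and Bochner~\cite{Boc45}.

\begin{lemma}\label{lem:rigid}
There is $\delta_1\in(0,1/2]$ such that $ehe=e$ whenever $e\in\M$ is idempotent and $h\in B(e,\delta_1)$.
\end{lemma}

\begin{proof}
By uniform continuity we can choose $\delta_1$, independently of $e$, so that $g=ehe$ satisfies $d(g,e)<\gamma$. Write $g=\lim f_{w_i}$ and let $x_i$ be a fixed point of $f_{w_i}$. Along a subsequence $x_i\to x$. Then $g(x)=x$ and $Df_{w_i}(x_i)\to A:=Dg(x)$. Hence $A$ has no eigenvalue with $0<|\mu-1|<\gamma$.

Since $eg=g$, we have $e(x)=x$. Thus $\Pi=De(x)$ is a projection and $\Pi A=A$. The restriction of $A$ to the range of $\Pi$ is at distance less than $\gamma$ from the identity, so all its eigenvalues equal $1$. The powers $A^k=D(g^k)(x)$ are bounded, so this restriction is the identity. That is, $A\Pi=\Pi$.

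The set $Y=e(X)$ is connected, is fixed pointwise by $e$, and satisfies $g(Y)\subseteq Y$. Let
\[
Z=\{y\in Y:\ g(y)=y,\ Dg(y)De(y)=De(y)\}.
\]
This set is closed and contains $x$. We show that it is open in $Y$. By Arzel\`a--Ascoli, a subsequence of the averages $\frac1k\sum_{j<k}g^j$ converges in $C^1$ to a map $\Phi$, and $\Phi g=\Phi$. Let $y\in Z$. Then $D\Phi(y)De(y)=De(y)$, so $\Phi e-e$ has zero derivative at $y$. It is therefore $\frac12$-Lipschitz on a neighborhood $U$ of $y$ in $X$. On $Y$ it coincides with $\Phi-\mathrm{id}$, so $\Phi$ is injective on $Y\cap U$. For $y'\in Y$ close to $y$, both $y'$ and $g(y')$ lie in $Y\cap U$ and have the same image under $\Phi$. Hence $g(y')=y'$. It follows that $ge=e$ on a neighborhood of $y$ in $X$. Differentiating this identity shows that $Z$ contains a neighborhood of $y$ in $Y$.

Therefore $Z=Y$, and $g=ge=e$.
\end{proof}

\begin{definition}
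A nonempty closed subsemigroup $S\subseteq\M$ is \emph{settled} if $d(gh,h)\le\delta_1$ for all $g,h\in S$.
\end{definition}

\begin{lemma}\label{lem:small}
There is $\delta_0>0$ such that, for every idempotent $e\in\M$, the closed semigroup generated by $B(e,\delta_0)$ is settled.
\end{lemma}

\begin{proof}
Both of the following choices can be made independently of $e$. Choose $\sigma\le\delta_1$ such that $d(gh,h)\le\delta_1$ for $g,h\in B(e,\sigma)$. Then choose $\delta_0\le\sigma$ such that $d(gg',e)\le\sigma$ and $d(ghg',ehe)\le\sigma$ for all $g,g'\in B(e,\delta_0)$ and $h\in\M$.

We claim that every product of elements of $B(e,\delta_0)$ lies in $B(e,\sigma)$. This holds for one or two factors. A longer product is $ghg'$, where $h\in B(e,\sigma)$ by induction. Lemma~\ref{lem:rigid} gives $ehe=e$, so $ghg'\in B(e,\sigma)$. The lemma follows from the choice of $\sigma$.
\end{proof}

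A settled semigroup has an attracting set, a conserved quantity on that set, and contracts the level sets of this quantity.

\begin{lemma}\label{lem:settled}
Let $S$ be settled and let $e\in S$ be idempotent. Let $K$ be the compact set of points fixed by some idempotent of $S$. For every $g\in S$:
\begin{enumerate}
\item[(i)] $g(K)\subseteq K$, and $e(g(y))=e(y)$ for $y\in K$;
\item[(ii)] $\dist(g(x),K)\le\frac12\dist(x,K)$ for $x\in X$;
\item[(iii)] $|g(x)-g(y)|\le\frac12|x-y|$ if $x,y\in K$ and $e(x)=e(y)$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(iv)] for $y\in K$ and $a\in e(X)$, there is $y'\in K$ with $e(y')=a$ and $|y-y'|\le L|e(y)-a|$;
\item[(v)] if $g$ and $h$ are each products of $\ell$ elements of $S$, and $s\in S$, then $\|gsh-gh\|_\infty\le(2L+1)2^{-\ell}\diam X$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $b\in S$ is idempotent and $g\in S$, then $gb\in B(b,\delta_1)$. So Lemma~\ref{lem:rigid} gives
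\begin{equation}\label{eq:triv}
bgb=b .
\end{equation}

(i) Let $y=b(y)$ with $b\in S$ idempotent. By \eqref{eq:triv}, $gb$ is an idempotent, and it fixes $g(y)$. Also $egb=eg(beb)=(e(gb)e)b=eb$.

(ii) Let $y\in K$ be nearest to $x$, and let $b\in S$ be an idempotent fixing $g(y)$. The map $g-bg$ is $\frac12$-Lipschitz and vanishes at $y$. Hence $g(x)$ is within $\frac12|x-y|$ of $b(g(x))\in K$.

(iii) The map $g-eg$ is $\frac12$-Lipschitz, and $eg(x)=eg(y)$ by (i).

(iv) Let $y=b(y)$ as above and put $y'=b(a)$. Then $e(y')=ebe(a)=a$, and $y=beb(y)=b(e(y))$.

(v) By (ii), $h(x)$ is within $2^{-\ell}\diam X$ of some $y\in K$. By (i) and (iii), $|gs(y)-g(y)|\le2^{-\ell}\diam X$. Both $gs$ and $g$ are $L$-Lipschitz.
\end{proof}

\subsection{Factorization of Switching Sequences}

We now reduce arbitrary words to products of nearly idempotent factors. The next theorem holds in any compact metric monoid. For a set of words $W$, we write $W^+$ for the set of products of one or more elements of $W$, and $W^*$ for $W^+$ together with the empty word.

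\begin{theorem}\label{th:forest}
Let $M$ be a compact metric monoid, $\alpha:P^*\to M$ a morphism and $\delta>0$. Let $W_0$ be the set of words of length at most one, and
\[
W_{k+1}=W_kW_k\ \cup\bigcup_{e^2=e}\bigl(W_k\cap\alpha^{-1}(B(e,\delta))\bigr)^+ .
\]
Then $W_k=P^*$ for some $k$.
\end{theorem}

\begin{proof}
The sets $W_k$ increase. Call a set of words \emph{shallow} if it lies in some $W_k$. Finite unions and products of shallow sets are shallow. So is $W^*$, if $W$ is shallow and $\alpha(W)$ lies in a $\delta$-ball centered at an idempotent.

Let $G$ be the open set of elements of $M$ having a neighborhood with shallow preimage. Every compact subset of $G$ has an open neighborhood with shallow preimage. It thus suffices to prove that $G=M$. Suppose not. The preorder $\le$ is closed and $M\setminus G$ is compact, so by Zorn's lemma $M\setminus G$ has a maximal element $m$. Let $J$ be the compact set $\{x: m\le x\le m\}$. Every $y\ge m$ outside $J$ belongs to $G$. We shall show that $m\in G$.

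\emph{Step 1: loops near $J$ are nearly idempotent.} For $\eta\ge0$ and $a,b\in M$, let $E_\eta(a,b)$ be the set of $x\in M$ such that $a,b,x$ are all within $\eta$ of $J$ and
\[
d(ax,a)\le\eta,\qquad d(xb,b)\le\eta .
\]
Let $x,x'\in E_0(a,b)$. Lemma~\ref{lem:stab} gives $x\in Ma$ and $x'\in bM$. The first relation implies $xx'=x$, and the second implies $xx'=x'$. So $E_0(a,b)$ has at most one element, and that element is idempotent.

Consequently, there is $\eta>0$ such that every $E_\eta(a,b)$ lies in a $\delta$-ball centered at an idempotent. Otherwise, take counterexamples $(a_i,b_i)$ with $\eta_i\to0$, and pick $x_i\in E_{\eta_i}(a_i,b_i)$. Along a subsequence, $(a_i,b_i,x_i)\to(a,b,e)$ with $e\in E_0(a,b)$, so $e$ is idempotent. Points of $E_{\eta_i}(a_i,b_i)\setminus B(e,\delta)$ then accumulate at a second element of $E_0(a,b)$, which is impossible. Fix such an $\eta$.

\emph{Step 2: cutting into blocks.} Let $F$ be the set of $y$ for which there is $x$ with $m\le x\le y$ and $\dist(x,J)\ge\eta/2$. It is compact, its elements satisfy $y\ge m$, and it is disjoint from $J$. So $F\subseteq G$. Let $G'\supseteq F$ be open with shallow preimage. There is a neighborhood $U$ of $m$ such that
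\begin{equation}\label{eq:nearJ}
m'\in U,\quad m'\le x\le y,\quad y\notin G'\quad\Longrightarrow\quad\dist(x,J)<\eta/2 ,
\end{equation}
since a limit of counterexamples with $m'\to m$ would give a point of $F\setminus G'$.

Let $\alpha(w)\in U$. Repeatedly remove from $w$ its shortest nonempty prefix whose image is outside $G'$. This gives $w=u_1\cdots u_kv$ with $k\ge0$ and $\alpha(u_i)\notin G'$. Let $V$ be the shallow set consisting of $\alpha^{-1}(G')$ and the empty word. Then $u_i\in VP$ and $v\in V$. By \eqref{eq:nearJ}, all the elements
\[
x_{ij}=\alpha(u_{i+1}\cdots u_j),\qquad 0\le i<j\le k,
\]
are within $\eta/2$ of $J$.

\emph{Step 3: coloring the cuts.} Partition $M$ into finitely many small cells, and fix a representative of each. Give the cut $i\in\{1,\dots,k-1\}$ the color $(a,b)$, where $a$ and $b$ represent the cells of $x_{0i}$ and $x_{ik}$. Suppose that $i<j$ both have color $(a,b)$. We have $x_{0i}x_{ij}=x_{0j}$ and $x_{ij}x_{jk}=x_{ik}$. If the cells are small enough, uniform continuity gives $x_{ij}\in E_\eta(a,b)$. Number the colors. By Step~1, there is an idempotent $e_c$ for each color $c$, independent of $w$, such that $x_{ij}\in B(e_c,\delta)$ whenever $i<j$ both have color $c$.

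Let $V_c$ be the set of words $u_{i+1}\cdots u_j$, for all $w\in\alpha^{-1}(U)$ and $0\le i\le j\le k$, such that the cuts strictly between $i$ and $j$ have colors at most $c$. The set $V_0$ is shallow. Splitting at the cuts of color $c$ gives
\[
V_c\subseteq V_{c-1}\ \cup\ V_{c-1}\bigl(V_{c-1}\cap\alpha^{-1}(B(e_c,\delta))\bigr)^*V_{c-1}.
\]
By induction every $V_c$ is shallow. For the last color $c$ we have $\alpha^{-1}(U)\subseteq V_cV$. Hence $m\in G$, a contradiction.
\end{proof}

The depth in Theorem~\ref{th:forest} depends on $\delta$. What makes the theorem useful here is that Lemma~\ref{lem:small} provides a single $\delta$ that serves for all precisions.

\begin{theorem}\label{th:monoid}
Let $\Sigma$ be $C^1$-compact with a spectral gap. For every $\eps>0$ there is a morphism $\varphi$ from $P^*$ onto a finite monoid $\Gamma$ such that $\varphi(w)=\varphi(w')$ implies $d(f_w,f_{w'})\le\eps$.
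\end{theorem}

\begin{proof}
A set of words is \emph{recognizable} if it is a union of fibers of a morphism to a finite monoid. Such sets are closed under finite union, product and $W\mapsto W^*$. This is Kleene's theorem. It also holds for infinite $P$, because finitely many recognizable sets distinguish only finitely many classes of letters.

Call a set of words \emph{$\eps$-small} if its image under $w\mapsto f_w$ has $d$-diameter at most $\eps$. Call it \emph{tame} if, for every $\eps>0$, it is covered by finitely many $\eps$-small recognizable sets. It suffices to show that $P^*$ is tame, since we can then take for $\varphi$ the product of the recognizing morphisms.

The set $W_0$ is tame because $\M$ is compact. Subsets, finite unions and products of tame sets are tame. We claim that $W^+$ is tame whenever $W$ is tame and its image lies in $B(e,\delta_0/2)$ for an idempotent $e$.

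Cover $W$ by $\eps'$-small recognizable sets $A_1,\dots,A_s$, each meeting $W$, with $\eps'\le\delta_0/2$. Let $A$ be their union. Its image lies in $B(e,\delta_0)$, hence in a settled semigroup by Lemma~\ref{lem:small}. For any $\ell$, the set $W^+$ is covered by the finitely many recognizable sets
\[
A_{i_1}\cdots A_{i_j}\quad(1\le j\le2\ell),\qquad
A_{i_1}\cdots A_{i_\ell}\,A^*\,A_{i_{\ell+1}}\cdots A_{i_{2\ell}} .
\]
By Lemma~\ref{lem:settled}(v), deleting the factor in $A^*$ changes $f_w$ by $O(2^{-\ell})$ in sup norm. Choose first $\ell$ large and then $\eps'$ small. All these sets are then $\eps$-small, which proves the claim.

Apply Theorem~\ref{th:forest} to $\M$ with the order of products reversed, to $\alpha(w)=f_w$, and to $\delta=\delta_0/4$. By compactness there are finitely many idempotents $e_i$ such that each ball $B(e,\delta)$ centered at an idempotent lies in some $B(e_i,\delta_0/2)$. By the claim and induction, every $W_k$ is tame. Hence $P^*$ is tame.
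\end{proof}

\begin{proof}[Proof of \textup{(d)}$\Rightarrow$\textup{(a)}]
Take $\varphi$ from Theorem~\ref{th:monoid}, a word $w_a$ in each fiber $\varphi^{-1}(a)$, and a finite $\eps$-net $X_\eps$ of $X$. On $\Gamma\times X_\eps$ define
\begin{equation}\label{eq:simple}
(a,\hat x)\cdot p=(a\varphi(p),\hat x),\qquad H(a,\hat x)=f_{w_a}(\hat x).
\end{equation}
Starting from $(1,\hat x)$ with $|\hat x-x|\le\eps$, this automaton $(1+L)\eps$-tracks $\Sigma$. Lemma~\ref{lem:track} completes the proof of Theorem~\ref{th:main}.
\end{proof}

The next two examples show that the gap must be uniform over all words, and that $C^1$-compactness cannot be replaced by a uniform Lipschitz bound.

\begin{example}
On $X=\{|x_1|+|x_2|\le1\}$, let $f_1(x)=(x_1+x_2/2,\,x_2/2)$ and $f_2(x)=(0,x_1)$. The powers of $f_1$ converge. So do the powers of any product containing $f_2$, since it has rank at most one and trace in $[0,1]$. However, $f_1^kf_2$ has the eigenvalue $1-2^{-k}$. Hence $N(\eps)=\infty$ for $\eps<1/(2\sqrt2)$.
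\end{example}

\begin{example}
On $X=[0,1]^2$, let $f_1(s,y)=(s/2,\,y)$ and $f_2(s,y)=(1,\,y-sy^2/2)$. After the first use of $f_2$, the coordinate $s$ no longer depends on the initial state, and it follows that $\|Df_w\|\le2$ for all $w$. A fixed point of a product containing $f_2$ has $y=0$ and multipliers $0$ and $1$. The other multipliers are $2^{-k}$, so there is a gap. But $g=f_2f_1^k$ maps $(1,y)$ to $(1,\,y-2^{-k-1}y^2)$. For fixed $m$ and large $k$, the point $g^m(1,1)$ is close to $(1,1)$, while $g^{jm}(1,1)\to(1,0)$ as $j\to\infty$. By \eqref{eq:pump}, $N(\eps)=\infty$ for $\eps<1/2$.
\end{example}

The theorem also applies to linear systems with a scalar output, such as weighted and probabilistic automata, once they are reduced to a minimal realization.

\begin{corollary}\label{cor:wa}
Let $P$ be finite and $s(w)=c^\top A_wx_0$, where $A_w=A_{p_k}\cdots A_{p_1}$. Assume that the vectors $A_wx_0$ span $\R^n$, and so do the vectors $A_w^\top c$. Then $s$ is a uniform limit on $P^*$ of outputs of finite deterministic automata if and only if the $A_w$ are bounded and their eigenvalues do not accumulate at $1$.
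\end{corollary}

\begin{proof}
For sufficiency, apply Theorem~\ref{th:main} on the closed convex hull of the vectors $\pm A_wx_0$. For necessity, minimality gives a constant $C$ with $\|B\|\le C\sup_{u,v}|c^\top A_vBA_ux_0|$ for every matrix $B$. An approximable $s$ is bounded, so the $A_w$ are bounded. An approximation within $\eps<1/(2C)$ gives $\|A_w^{jm}-A_w^m\|\le2C\eps<1$, as in \eqref{eq:pump}. We conclude as in the proof of (b)$\Rightarrow$(c).
\end{proof}

\section{Size and Computation of Abstractions}

\subsection{Problem Formulation}

The outputs of an abstraction form an $\eps$-net of $X$, so its number of states is at least of order $\eps^{-n}$. The automaton \eqref{eq:simple} may be far larger, because it stores an approximation of the whole map $f_w$. We show that it suffices to store one grid point, together with a finite memory that does not depend on $\eps$.

\begin{theorem}\label{th:size}
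Let $\Sigma$ be $C^1$-compact with a spectral gap. There are constants $C$ and $c$, depending on $\Sigma$, such that
\[
C^{-1}\eps^{-n}\le N(\eps)\le C\,\eps^{-n}\log^c(1/\eps)\qquad\text{for }0<\eps\le1/2 .
\]
\end{theorem}

\subsection{Abstraction by Nested Rounding}

The first lemma shows how to keep errors from accumulating within one settled semigroup.

\begin{lemma}\label{lem:correct}
There is a constant $C_0$, depending only on $L$ and $\diam X$, with the following property. For every settled $S$ and every $\zeta>0$, there is a map $r:X\to X$ with $|r(x)-x|\le C_0\zeta$ such that, whenever
\[
z_0,y_j\in X,\quad g_j\in S,\quad |y_j-g_j(z_{j-1})|\le\zeta,\quad z_j=r(y_j)\qquad(1\le j\le k),
\]
we have $|z_k-g_k\cdots g_1(z_0)|\le C_0\,\zeta\log(2+1/\zeta)$.
\end{lemma}

\begin{proof}
Take $e$ and $K$ as in Lemma~\ref{lem:settled}. Let $Y$ be a maximal subset of $e(X)$ with mutual distances at least $3L\zeta$, and put $K'=K\cap e^{-1}(Y)$. By (iv), every point of $K$ is within $3L^2\zeta$ of the compact set $K'$. Put $\beta=(3L^2+3)\zeta$. Let $r(x)$ be a nearest point of $K'$ if $\dist(x,K')\le\beta$, and let $r(x)=x$ otherwise.

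The map $r$ does not increase the distance to $K$. So (ii) gives $\dist(y_j,K)\le2^{-j}\diam X+2\zeta$. Let $j_0\ge1$ be the least integer with $2^{-j_0}\diam X\le\zeta$. Each step deviates from $g_j$ by at most $\beta+\zeta$, and all compositions are $L$-Lipschitz. Hence the first $j_0$ steps contribute at most $j_0L(\beta+\zeta)$ to the final error. This settles the case $k\le j_0$.

If $k>j_0$, then $\dist(y_{j_0},K')\le\beta$, so $z_{j_0}\in K'$. Suppose that $z_{j-1}\in K'$. By (i), $g_j(z_{j-1})$ lies in $K'$ and has the same image under $e$. Therefore $z_j\in K'$ and $|z_j-g_j(z_{j-1})|\le2\zeta$. The points $e(z_j)$ and $e(z_{j-1})$ of $Y$ are then within $2L\zeta$ of each other, so they are equal.

Thus, for $j\ge j_0$, the points $z_j$ and $x_j=g_j\cdots g_{j_0+1}(z_{j_0})$ lie in the same level set of $e$ in $K$. By (iii),
\[
|z_j-x_j|\le\tfrac12|z_{j-1}-x_{j-1}|+2\zeta\qquad(j>j_0),
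\]
so $|z_k-x_k|\le4\zeta$. The total error is at most $j_0L(\beta+\zeta)+4\zeta$.
\end{proof}

The second lemma decides, without looking ahead, which rounding map to use at each time. It is Colcombet's deterministic factorization theorem~\cite{Col07}, and we include a proof of the form that we need. For an input sequence $p_1p_2\dots$, write $(s,t]$ for the word $p_{s+1}\cdots p_t$.

\begin{lemma}\label{lem:split}
Let $\varphi:P^*\to\Gamma$ be a morphism to a finite monoid. There are sets $Z_1,\dots,Z_\nu\subseteq\Gamma$, each satisfying $xx'=x$ for all its elements $x,x'$, and a finite deterministic automaton that assigns a label in $\{1,\dots,\nu\}$ to each time $t\ge1$, with the following property. If $s<t$ both have label $i$ and no time between them has a larger label, then $\varphi((s,t])\in Z_i$.
\end{lemma}

\begin{proof}
Let $m=|\Gamma|$, and let $\theta(x)$ be the number of $y\in\Gamma$ with $x\le y$. Put $T_{m+1}=\{0\}$. For $j=m,\dots,1$, define $T_j$ by scanning the times in increasing order. We put $t\in T_j$ if $t\in T_{j+1}$, or if $\theta(\varphi((s,t]))\ge j$, where $s$ is the last element of $T_j$ before $t$. Then $T_1$ contains all times.

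Give $t\ge1$ the label $(j,a)$, where $j$ is the largest index with $t\in T_j$, and $a$ is the image of the word read since the last element of $T_{j+1}$. Then $\theta(a)\le j$, because $t\notin T_{j+1}$ (for $j=m$ this is trivial). To compute the labels, it suffices to store for each $j$ the image of the word read since the last element of $T_j$. Order the labels lexicographically, using any order on $\Gamma$, and put
\[
Z_{(j,a)}=\{x\in\Gamma a:\ ax=a\}.
\]
If $x=ya$ and $ax'=a$, then $xx'=x$, as required.

Let $s<t$ have label $(j,a)$ with no larger label between them, and put $x=\varphi((s,t])$. No element of $T_{j+1}$ lies in $[s,t]$, so $ax=a$ and hence $a\le x$. Since $s\in T_j$ and $t\in T_j\setminus T_{j+1}$, the word $(s,t]$ has a suffix whose image has $\theta\ge j$. Thus $\theta(x)\ge j\ge\theta(a)$. Together with $a\le x$, this gives $x\le a=ax$. By Lemma~\ref{lem:stab}, $x\in\Gamma a$.
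\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
The lower bound follows by comparing volumes. For the upper bound, take $\varphi$ from Theorem~\ref{th:monoid} with precision $\delta_1$, and apply Lemma~\ref{lem:split}. Let $S_i$ be the closure of $\{f_w:\varphi(w)\in Z_i\}$, or $\{\mathrm{id}\}$ if $Z_i$ is empty. If $\varphi(w),\varphi(w')\in Z_i$, then $\varphi(ww')=\varphi(w)$, so $d(f_{w'}\circ f_w,f_w)\le\delta_1$. Hence $S_i$ is a settled semigroup.

Let $0<\eta\le1$. Choose a map $x\mapsto[x]$ from $X$ onto a subset with $O(\eta^{-n})$ points, such that $|[x]-x|\le\eta$. Define
\[
\zeta_1=L\eta,\qquad\zeta_{i+1}=\zeta_i\bigl(1+L(C_0+1)+LC_0\log(2+1/\eta)\bigr).
\]
Let $r_i$ be the map of Lemma~\ref{lem:correct} for $S_i$ and $\zeta_i$.

The abstraction stores the state of the labeling automaton and a grid point $\hat x_t$, which is its output. For the initial state $x$, put $z_0=x$ and $\hat x_0=[x]$. If time $t$ has label $i$, the update is
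\[
y_t=f_{p_t}(\hat x_{t-1}),\qquad z_t=r_i(y_t),\qquad\hat x_t=[z_t].
\]
We claim that, for $1\le i\le\nu+1$, if all labels strictly between $s$ and $t>s$ are smaller than $i$, then
\begin{equation}\label{eq:claim}
|y_t-f_{(s,t]}(z_s)|\le\zeta_i .
\end{equation}
For $i=1$ we have $t=s+1$, and the claim follows from $|\hat x_s-z_s|\le\eta$.

Assume the claim for $i$, and suppose that the labels strictly between $s$ and $t$ are at most $i$. If none equals $i$, there is nothing to prove. Otherwise, let $t_1<\dots<t_k$ be the times between $s$ and $t$ with label $i$. The induction hypothesis gives
\[
|z_{t_1}-f_{(s,t_1]}(z_s)|\le(C_0+1)\zeta_i,\qquad|y_t-f_{(t_k,t]}(z_{t_k})|\le\zeta_i .
\]
It also gives $|y_{t_{j+1}}-f_{(t_j,t_{j+1}]}(z_{t_j})|\le\zeta_i$, and $f_{(t_j,t_{j+1}]}\in S_i$ by Lemma~\ref{lem:split}. Since $\zeta_i\ge\eta$, Lemma~\ref{lem:correct} yields
\[
|z_{t_k}-f_{(t_1,t_k]}(z_{t_1})|\le C_0\zeta_i\log(2+1/\eta).
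\]
All compositions are $L$-Lipschitz, so these three estimates give \eqref{eq:claim} for $i+1$.

Taking $s=0$ and $i=\nu+1$, we obtain for all $t$
\[
|\hat x_t-f_{(0,t]}(x)|\le\zeta_{\nu+1}+C_0\zeta_\nu+\eta=O\bigl(\eta\log^\nu(2+1/\eta)\bigr).
\]
With $\eta=\eps/(C_1\log^\nu(1/\eps))$ and $C_1$ large, the automaton $\eps$-tracks $\Sigma$. It has $O(\eta^{-n})$ states, so the theorem holds with $c=n\nu$.
\end{proof}

\subsection{Computation for Affine Systems}

The proofs above use compactness and give no explicit constants. For affine systems, a valid abstraction can nevertheless be found and certified. Let $F_w$ be the matrix defined by $(f_w(x),1)=(x,1)F_w$ on row vectors, so that $F_{uv}=F_uF_v$. Matrices carry the operator norm.

\begin{theorem}\label{th:algo}
There is an algorithm that takes finitely many rational affine maps of $\R^n$ and a rational $\eps\in(0,1/2]$, and halts if and only if the $F_w$ are bounded and their eigenvalues do not accumulate at $1$. When it halts, it returns a morphism $\varphi$ from $P^*$ onto a finite monoid such that $\varphi(w)=\varphi(w')$ implies $\|F_w-F_{w'}\|\le\eps$.
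\end{theorem}

By \eqref{eq:simple}, such morphisms yield abstractions of any prescribed precision.

\begin{proof}
We use Simon's theorem with the bound of~\cite{Kuf07}. For a morphism $\varphi$ to a finite monoid $\Gamma$, every nonempty word has a factorization tree of height at most $h=3|\Gamma|$. Its leaves are letters. Each inner node has either two children, or children that all have the same idempotent image.

A \emph{candidate} consists of a surjective morphism $\varphi:P^*\to\Gamma$, positive integers $\ell_0,\dots,\ell_{h-1}$ and, for each idempotent $a\in\Gamma$, a set $\Omega(a)$ of matrices that is the intersection of an affine subspace with a ball. Put $C_0(a)=\{F_w:|w|\le1,\ \varphi(w)=a\}$. Let $C_{k+1}(a)$ be the union of the sets $C_k(b)C_k(b')$ with $bb'=a$ and, if $a$ is idempotent, of the sets
\[
C,\ C^2,\ \dots,\ C^{2\ell_k},\quad C^{\ell_k}\Omega(a)C^{\ell_k},\qquad\text{where }C=C_k(a).
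\]
These sets increase with $k$. The candidate is \emph{valid} if every $C_h(a)$ has diameter at most $\eps$, and
\begin{equation}\label{eq:cert}
C\cup C^2\cup C\,\Omega(a)\,C\subseteq\Omega(a)\qquad\text{for }C=C_k(a),\ a^2=a,\ k<h .
\end{equation}
For given $\varphi$ and $(\ell_k)$, the existence of valid sets $\Omega(a)$ is a first-order statement over the reals. It is therefore decidable by Tarski's theorem. The algorithm enumerates the pairs $(\varphi,(\ell_k))$ until this test succeeds.

\emph{Soundness.} By \eqref{eq:cert}, all products of elements of $C_k(a)$ lie in $\Omega(a)$, and hence in $C_{k+1}(a)$. Simon's theorem gives $F_w\in C_h(\varphi(w))$ for every $w$. So $\varphi$ has the stated property and the $F_w$ are bounded. With $m=|\Gamma|!$ we also get $\|F_w^{jm}-F_w^m\|\le1/2$. This implies the gap, as in the proof of (b)$\Rightarrow$(c).

\emph{Termination.} Assume boundedness and the gap, and fix an invariant convex body. By Theorem~\ref{th:monoid}, choose $\varphi$ so that each set $S(a)=\overline{\{F_w:\varphi(w)=a\}}$ has diameter at most $\sigma$, where $\sigma\le\eps/4$ is small. Let $A(a)$ be the affine hull of $S(a)$. Then $A(b)A(b')\subseteq A(bb')$.

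If $a$ is idempotent and $\sigma$ is small, $S(a)$ represents a settled semigroup. Let $E\in S(a)$ be idempotent. By \eqref{eq:triv}, $EBE=E$ for all $B\in S(a)$, and hence for all $B\in A(a)$. Put $\Omega(a)=A(a)\cap B(E,1)$. Provided $\sigma$ is small in terms of $\sup_w\|F_w\|$, the inclusion \eqref{eq:cert} holds for every $C\subseteq A(a)$ that lies within $\sigma$ of $S(a)$.

Every $B\in\Omega(a)$ is an affine combination, with bounded coefficients, of finitely many fixed elements of $S(a)$. So Lemma~\ref{lem:settled}(v) gives $\|GBG'-GG'\|=O(2^{-\ell})$, uniformly for $G,G'\in S(a)^\ell$ and $B\in\Omega(a)$.

Given $\sigma_{k+1}>0$, we can therefore choose first $\ell_k$ and then $\sigma_k\in(0,\sigma]$ with the following property. If each $C_k(a)$ lies in $A(a)$ and within $\sigma_k$ of $S(a)$, then each $C_{k+1}(a)$ lies in $A(a)$ and within $\sigma_{k+1}$ of $S(a)$. Make these choices downwards from $\sigma_h=\sigma$. Since $C_0(a)\subseteq S(a)$, we obtain \eqref{eq:cert} and $\diam C_h(a)\le3\sigma\le\eps$. The candidate is valid.
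\end{proof}

\section{Application to Switching Controller Design}

We first recall what a finite abstraction provides. For $O\subseteq\R^n$, let $O^{-\eps}$ be the set of points whose closed $\eps$-ball lies in $O$. Let $O_s$ be a safe set and $O_t\subseteq O_s$ a target. Girard~\cite[Sections 3 and 4]{Gir12} proves that an $\eps$-bisimilar abstraction, together with its relation $R$, yields two static controllers. The first keeps the state in $O_s$, and allows every action allowed by the maximal safety controller for $O_s^{-2\eps}$. The second reaches $O_t$ within $O_s$, in a time at most the optimal time for the pair $(O_s^{-2\eps},O_t^{-2\eps})$.

By Theorem~\ref{th:size}, these conclusions hold for every $C^1$-compact system with finitely many modes and a spectral gap, using a fixed point computation on $\eps^{-n+o(1)}$ states. The next proposition gives a condition on the individual modes that ensures both hypotheses. Each mode may hold the state constant along its own subspace $V_p$. The usual contraction assumption is the case $V_p=\{0\}$.

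\begin{proposition}\label{prop:diss}
Let $P$ be finite and the maps $f_p$ be $C^2$. Assume that there are subspaces $V_p\subseteq\R^n$ and $\kappa>0$ such that, for all $x\in X$,
\begin{align*}
Df_p(x)v&=v&&(v\in V_p),\\
|Df_p(x)v|^2&\le|v|^2-\kappa\dist(v,V_p)^2&&(v\in\R^n).
\end{align*}
Then $\Sigma$ is $C^1$-compact and has a spectral gap.
\end{proposition}

\begin{proof}
Let $w=p_1\dots p_k$ and $v_t=Df_{p_1\dots p_t}(x)v$. Summing the second assumption gives $\kappa\sum_t\dist(v_{t-1},V_{p_t})^2\le|v|^2$. By the first assumption, $D^2f_p$ vanishes when one of its arguments lies in $V_p$. Hence
\[
|D^2f_p(x)(v,v')|\le C\dist(v,V_p)\dist(v',V_p).
\]
The chain rule and the Cauchy--Schwarz inequality give $\|D^2f_w\|\le C/\kappa$. Since also $\|Df_w\|\le1$, the system is $C^1$-compact.

The gap follows from an argument familiar for products of projections~\cite{AA65}. For $I\subseteq P$, put $V_I=\bigcap_{p\in I}V_p$, with $V_\emptyset=\R^n$. We show by induction on $|I|$ that, if $I$ is the set of letters of $w$, then
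\begin{equation}\label{eq:loss}
\dist(v,V_I)^2\le C_I\,\Delta,\qquad\text{where }\Delta=|v|^2-|Df_w(x)v|^2 .
\end{equation}
The case $I=\emptyset$ is trivial. Let $p\in I$ first occur at time $t$, and let $I'\subsetneq I$ be the set of earlier letters. The derivative of the corresponding prefix is nonexpansive and fixes $V_{I'}$. Therefore
\[
|v_{t-1}-v|\le2\dist(v,V_{I'})\le2\sqrt{C_{I'}\Delta}.
\]
Also $\dist(v_{t-1},V_p)^2\le\Delta/\kappa$. So $\dist(v,V_p)=O(\sqrt\Delta)$ for every $p\in I$. This implies \eqref{eq:loss}, by equivalence of norms on $\R^n/V_I$.

A nonexpansive matrix that fixes $V_I$ pointwise preserves $V_I^\perp$. By \eqref{eq:loss}, $Df_w(x)$ has norm at most some $\rho<1$ on $V_I^\perp$, with $\rho$ independent of $w$ and $x$. Every multiplier thus equals $1$ or has modulus at most $\rho$.
\end{proof}

\begin{corollary}\label{cor:passive}
Consider finitely many modes $\dot x=A_px+b_p$ on $\R^n$, sampled with any period $\tau>0$. Assume that $A_p^\top M+MA_p\preceq0$ for a common matrix $M\succ0$, that no $A_p$ has a nonzero imaginary eigenvalue, and that each mode has an equilibrium. Then every bounded set lies in an invariant convex body, on which $N(\eps)=\eps^{-n+o(1)}$.
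\end{corollary}

\begin{proof}
After a linear change of coordinates, $M$ is the identity. Then $V_p:=\ker A_p=\ker A_p^\top$. So $V_p^\perp$ is the range of $A_p$, and $A_p$ is Hurwitz on it. For nonzero $v\in V_p^\perp$, the function $t\mapsto|e^{tA_p}v|^2$ is analytic, nonincreasing and tends to $0$, so it is strictly decreasing. Hence $e^{\tau A_p}$ satisfies the two assumptions of Proposition~\ref{prop:diss}.

It remains to bound $f_w(0)$. We do so for words over $I$, by induction on $|I|$; compare~\cite{Mes96}. The existence of an equilibrium gives $b_p\in V_p^\perp$, so $V_I^\perp$ is invariant under the modes in $I$. Cut $w$ into consecutive shortest blocks containing all letters of $I$, followed by a remainder. The remainder is a word over a proper subset of $I$, and each block is such a word followed by one letter. By induction, their translation parts are bounded by some $B$. By \eqref{eq:loss}, each block contracts $V_I^\perp$ by a factor $\rho<1$. Hence $|f_w(0)|\le B+B/(1-\rho)$.

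The closed convex hull of the trajectories issued from a ball is therefore an invariant convex body, and Theorem~\ref{th:size} applies.
\end{proof}

As an illustration, consider the flying capacitor converter with $n\ge2$ cells, a source voltage $E$, and a load with resistance $R_0>0$ and inductance $L_0$. Its state consists of the capacitor voltages $v_1,\dots,v_{n-1}$ and the load current $i$. In mode $s\in\{0,1\}^n$,
\[
C_j\dot v_j=(s_{j+1}-s_j)\,i,\qquad
L_0\frac{di}{dt}=-R_0i+s_nE-\sum_{j<n}(s_{j+1}-s_j)v_j .
\]
The mode $s=0$ holds all voltages constant, so the system is not incrementally stable. For $n\ge3$, no mode is even asymptotically stable.

Along the homogeneous equations, the energy $\frac12\bigl(\sum_jC_jv_j^2+L_0i^2\bigr)$ has derivative $-R_0i^2$. An undamped solution has $i=0$ and constant voltages, so there is no nonzero imaginary eigenvalue. Each mode has an equilibrium, with $i=s_nE/R_0$ if all $s_j$ are equal and with $i=0$ otherwise. Corollary~\ref{cor:passive} applies. For every sampling period, the converter thus has finite approximately bisimilar abstractions of every precision, and the synthesis results of~\cite{Gir12} hold for it.

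\section{Conclusion}

For $C^1$-compact switched systems on a convex body, and in particular for affine systems with bounded trajectories, finite approximately bisimilar abstractions of every precision exist exactly when the multipliers do not accumulate at $1$. When they exist, their minimal size is that of a grid, up to a polylogarithmic factor.

We have not estimated the constants in Theorem~\ref{th:size}, and we do not know whether the logarithmic factor is needed. The algorithm of Theorem~\ref{th:algo} has no running time bound, need not return an abstraction of near-minimal size, and does not halt when the criterion fails. Two natural problems remain. One is to find the corresponding criterion for unbounded systems, when abstractions need only be finite on bounded sets. The other is to treat relations in which the concrete and abstract actions may differ.

\end{document}
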